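# An Approximate Helly Theorem for Unions of Convex Sets and for K-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite families of sets in $\mathbb R^D$, each a union of at most $K$ convex pieces of arbitrary shape and size. We show that there is a number $h=h(K,D,\varepsilon)$ with the following property: if every $h$ of the sets have a common point, then all of them do once each piece $C$ is enlarged to $C+\varepsilon(C-C)$. For fixed $D$, $K>D$ and $\varepsilon\le 1/2$, the least such $h$ is $(1/\varepsilon)^{\tilde\Theta(K^{\lceil D/2\rceil})}$, where $\tilde\Theta$ hides powers of $\log K$. It follows that, for fixed $K$ and dimension, the optimal maximum distortion of a $K$-clustering problem is determined to within $1+\varepsilon$ by boundedly many data points. This holds even if each point measures distortion in its own seminorm, a setting in which data nets and coresets of bounded size need not exist.

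## I Introduction

When a system of convex constraints in $D$ variables is infeasible, $D+1$ of the constraints are already to blame. This is Helly's theorem, and much of low-dimensional optimization rests on it. Clustering is not convex. A data point may be served by any of $K$ codewords, so the constraint it places on the codebook is a union of $K$ convex sets. We ask whether the optimum of such a problem is still determined, approximately, by a bounded part of the data.

For squared error in $\mathbb R^d$, Effros and Schulman [13] reduced $K$-clustering to a problem whose size is independent of the number $n$ of data points. Their *data net* is a bounded set containing a substitute for every possible codeword. They combine it with a bounded weighted summary of the data, of the kind now called a *coreset*. They expected the approach to extend to many other clustering criteria.

Both objects can fail to exist when the distortion measure depends on the data point, even for $K=d=2$.

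* Let the data be lines, $n/2$ through one point and $n/2$ through another, with squared distance as the distortion. The optimum is zero, so a data net must contain every crossing point. Generically there are $n^2/4$ of these.
* Let data point $i$ charge $\Lambda^{2i}x^2+\Lambda^{-2i}y^2$ for the codeword $(x,y)$, with $\Lambda$ large. The codebook $\{(\Lambda^{-t},0),(0,\Lambda^t)\}$ costs point $i$ exactly $\Lambda^{-2|i-t|}$. Each point thus dominates the cost of some codebook, and none can be dropped.

The second phenomenon was discovered by Har-Peled [15] for covering by two slabs in $\mathbb R^3$. Bounded coresets exist for covering by $K$ lines [1]. For flats of higher dimension, the constructions of [12, 20] need integer coordinates and grow with their bit length.

There is no exact Helly theorem here either. The sets $[1,n]\setminus(i-\frac23,i+\frac23)$, $1\le i\le n$, are unions of two intervals with no common point, and any $n-1$ of them intersect. The known exact theorems for unions [2, 4, 18] therefore restrict the intersections of the sets as well. Piercing by $K$ points has no Helly theorem in general, even for discs or boxes [9, 11]. The $(p,q)$-theorem [3] gives a bounded number of piercing points, but more than $K$.

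The closest earlier results allow the sets to change slightly in size. Langberg and Schulman [17] proved a Helly theorem of this type for unions of $K$ *fat* convex sets. They show that a bounded subfamily approximates the whole intersection, and the second example above shows that this conclusion fails without fatness. The constraints of a clustering problem are cylinders in the space of codebooks, and are not fat. Gao, Langberg and Schulman [14] treated one non-fat case, axis-parallel crosses in the plane, and used it to cluster lines with three centers.

The contribution of this paper is a Helly theorem for all unions of convex sets, with nearly matching bounds on the Helly number. A precise description follows.

The *$\varepsilon$-expansion* of a convex set $C$ is
$$C^\varepsilon=C+\varepsilon(C-C)=\{(1+\varepsilon)p-\varepsilon q:\ p,q\in C\}.$$
If $C$ is centrally symmetric, this is its dilate by $1+2\varepsilon$ about its center. Affine-invariant expansions of this kind appear in [17]. A *$K$-union* is a set given as a union of at most $K$ convex *pieces*, and it is expanded piece by piece. Let $h(K,D,\varepsilon)$ be the least $h$ such that, in every finite family of $K$-unions in $\mathbb R^D$ in which any $h$ or fewer members have a common point, the $\varepsilon$-expansions of all members have a common point.

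Throughout, $K\ge2$, $\log$ is to base 2, and
$$e(K,D)=\big[K\,(2D\log K)^{c_0}\big]^{\lceil D/2\rceil}$$
for a sufficiently large absolute constant $c_0\ge1$.

**Theorem 1** *For $0<\varepsilon\le1/2$, $\ h(K,D,\varepsilon)\le(1/\varepsilon)^{24\,e(K,D)}$.*

**Theorem 2** *Let $\varepsilon>0$ and $L=1+\lceil 1/(2\varepsilon)\rceil$. Then*
$$h(K,D,\varepsilon)\ \ge\ L^{\binom{\lfloor K/2\rfloor}{\lceil D/2\rceil}}.$$

Since $L\ge\varepsilon^{-1/2}$, these give the estimate in the abstract. Since $L\ge2$, the lower bound remains large no matter how much expansion is allowed.

We obtain a Helly theorem for piercing that uses no extra points.

**Theorem 3** *Let $\mathcal F$ be a finite family of convex sets in $\mathbb R^d$. If any $h(K,Kd,\varepsilon)$ or fewer members can be pierced by $K$ points, then the $\varepsilon$-expansions of all members can be pierced by $K$ points. For even $K$ and $d=2K$, no number smaller than $L^{2^{K/2-1}}$ has this property.*

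For clustering, write the whole codebook as one vector $c\in\mathbb R^D$, and let data point $i$ have distortion
$$g_i(c)=\min_{1\le k\le K}\|\varphi_{ik}(c)\|_{ik},$$
where the $\varphi_{ik}$ are arbitrary affine maps and the $\|\cdot\|_{ik}$ are arbitrary seminorms. With $D=Kd$, this covers $K$-clustering in which every point has its own seminorm. After squaring, it also covers the network quantizers of [13], with $K$ the number of descriptions available to the encoder.

**Theorem 4** *Let $\mathcal T$ be a finite data set with distortions as above, and let $0<\varepsilon\le1/2$.*

*A. (Maximum distortion) Some $\mathcal S\subseteq\mathcal T$ with $|\mathcal S|\le h(K,D,\varepsilon)$ satisfies*
$$\inf_c\max_{i\in\mathcal T}g_i(c)\le(1+2\varepsilon)\inf_c\max_{i\in\mathcal S}g_i(c).$$

*B. (Total distortion) Let $p>0$, and partition $\mathcal T$ into $N\ge(1/\varepsilon)^{e(\lceil K/\varepsilon\rceil,D)}$ blocks $\mathcal T_t$. Suppose that codebooks $c_1,\dots,c_N$ satisfy $\sum_{i\notin\mathcal T_t}g_i(c_t)^p\le B$ for every $t$. Then there is a codebook $z$, which depends on $c_1,\dots,c_N$ but not on the data, with*
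$$\sum_{i\in\mathcal T}g_i(z)^p\le\frac{(1+2\varepsilon)^p}{1-\varepsilon}\,B.$$

In part B, each $c_t$ may be arbitrarily bad on its omitted block.

As in [13], the argument works in the space of outputs. We do not look for a substitute for each possible solution. We show that any long list of solutions can be merged into one.

**Theorem 5** *Let $0<\varepsilon\le1/2$, and let $R$ be a finite list of at least $(1/\varepsilon)^{e(K,D)}$ points of $\mathbb R^D$. There are a point $z$ and probability weights on the entries of $R$, none larger than $1/(2K)$, such that $z\in C^\varepsilon$ for every convex set $C$ of weight greater than $1/(2K)$.*

Theorems 1–4 are proved in Section III, and Theorem 5 in Section IV.

## II Preliminaries

Finite point sets may have repeated entries, and subsets and sizes refer to entries. A *flat* is a nonempty affine subspace. A *hyperplane of* a flat $F$ is a flat of codimension one in $F$. For finite $S$ we write $S^\varepsilon=(\operatorname{conv}S)^\varepsilon$. We use four elementary facts.

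**(F1)** If an affine function has range $[\alpha,\beta]$ on a compact convex set $C$, then its range on $C^\varepsilon$ is $[\alpha-\varepsilon(\beta-\alpha),\beta+\varepsilon(\beta-\alpha)]$. By separation, $z\in C^\varepsilon$ if and only if $|f(z)|\le1+2\varepsilon$ for every affine $f$ with $|f|\le1$ on $C$.

**(F2)** For convex $C$, $(C^\alpha)^\beta=C^\gamma$, where $1+2\gamma=(1+2\alpha)(1+2\beta)$.

**(F3)** A nonempty compact set $G$ contains an affine basis $v_0,\dots,v_m$ of its affine hull in which every point of $G$ has all barycentric coordinates in $[-1,1]$. (Take a simplex of maximum volume.)

**(F4)** If a flat misses a compact convex set, some affine function vanishes on the flat and is positive on the set.

We also use the $\delta$-net theorem [16, 6]. A finite set system of VC-dimension $v$ has, for $\delta\le 1/2$, a set of $O((v/\delta)\log(1/\delta))$ elements that meets every range containing more than a $\delta$ fraction of the ground set.

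## III Constructions

### A Finding the Common Point

Let $0<\delta\le1/2$, $e=e(K,D)$ and $s=(1/\delta)^{8e}$. Let $\mathcal G$ be a family of $n\le s^{3/2}$ $K$-unions with compact pieces, any $s$ or fewer of which have a common point. Call a point a *candidate* if it is the lexicographic minimum of an intersection of at most $D$ pieces. The following steps find a point in the $\delta$-expansion of every member.

1. Choose $\mathcal N\subseteq\mathcal G$ with $|\mathcal N|\le s/2$, such that any candidate lying in all members of $\mathcal N$ lies outside at most $48Ds^{5/8}$ members of $\mathcal G$.

2. For $i=1,\dots,T=\lceil(1/\delta)^e\rceil$, choose a candidate $x_i$ that lies in every member of $\mathcal N$ and in every member that misses one of $x_1,\dots,x_{i-1}$.

3. Apply Theorem 5, with parameter $\delta$, to $x_1,\dots,x_T$, and output $z$.

Steps 1 and 2 adapt Clarkson's sampling method [10]. The link between Helly properties and operations that tolerate one bad argument is familiar from [5, 7].

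*Proof of Theorem 1:* There are at most $(Kn)^D$ candidates. The lexicographic minimum $x$ of any nonempty intersection of pieces is a candidate. To see this, apply Helly's theorem to those pieces together with the convex set of points lexicographically smaller than $x$.

For Step 1, draw $t=\lfloor s/2\rfloor$ members independently at random, and put $\beta=D\ln(Kn)/t$. A candidate outside more than $\beta n$ members lies in all the drawn members with probability less than $(Kn)^{-D}$. So some draw excludes all such candidates. Since $Kn\le s^2$, $t\ge s/3$ and $\ln s\le8s^{1/8}$, we have $\beta n\le48Ds^{5/8}$.

In Step 2, $T\le2s^{1/8}$, so at most $96Ds^{3/4}$ members miss an earlier point. This is at most $s/2$, because $e\ge4D$ gives $s^{1/4}\ge256^D\ge192D$. The required members therefore have a common point. Take a piece of each that contains this point, and let $x_i$ be the lexicographic minimum of the intersection of these pieces.

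Each member misses at most one $x_i$. In Step 3 its pieces therefore have total weight at least $1-1/(2K)>1/2$. One of them has weight greater than $1/(2K)$, and its $\delta$-expansion contains $z$.

Now let $\mathcal F$ be a finite family of any size in which any $(4/\varepsilon)^{8e}$ or fewer members have a common point. We may assume that the pieces are compact: choose a common point for each such subfamily, and replace each piece by the convex hull of the chosen points it contains.

Put $\delta_0=\varepsilon/4$, $\delta_{i+1}=\delta_i^{3/2}$ and $s_i=\delta_i^{-8e}$, so that $s_{i+1}=s_i^{3/2}$. Let $\mathcal F_0=\mathcal F$, and let $\mathcal F_{i+1}$ consist of the $\delta_i$-expansions of the members of $\mathcal F_i$. By induction, any $s_i$ or fewer members of $\mathcal F_i$ have a common point. Eventually $s_i\ge|\mathcal F|$. Since $\sum_i\delta_i\le\varepsilon/2$,
$$\prod_i(1+2\delta_i)\le\exp(\varepsilon)\le1+2\varepsilon,$$
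so by (F2) the total expansion is at most $\varepsilon$. Finally, $(4/\varepsilon)^{8e}\le(1/\varepsilon)^{24e}$. □

### B The Extremal Families

Fix $\varepsilon>0$. A finite set $S$ is *separated from $z$ along an axis* if the projection of $S^\varepsilon$ to that coordinate axis misses the projection of $z$.

A finite set $X\subset\mathbb R^D$ is *$K$-scattered* if, for every $z\in\mathbb R^D$, one can discard at most one point of $X$ and split the rest into at most $K$ parts, each separated from $z$ along some axis. It is *strictly scattered* if such a splitting always exists with a different axis for each part. Section V proves the following.

**Theorem 6** *For $j\ge0$ and $q\ge1$, $\mathbb R^{2q-1}$ contains a $2j$-scattered set of $L^{\binom jq}$ points. For even $K$, $\mathbb R^K$ contains a strictly scattered set of $L^{2^{K/2-1}}$ points.*

*Proof of Theorem 2:* Take $j=\lfloor K/2\rfloor$ and $q=\lceil D/2\rceil$, adding a zero coordinate if $D$ is even. This gives a $K$-scattered set $X\subset\mathbb R^D$. For each $z$, let $U_z$ be the union of the convex hulls of the parts chosen for $z$. Only finitely many $K$-unions arise.

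Each $U_z$ misses at most one point of $X$, so any $|X|-1$ of them have a common point. No point $z$ lies in all the expansions, since $z\notin U_z^\varepsilon$. □

*Proof of Theorem 3:* To each $C\in\mathcal F$ associate the $K$-union $\bigcup_k\{c\in(\mathbb R^d)^K:c_k\in C\}$. Its expansion is the $K$-union associated with $C^\varepsilon$. This gives the first claim.

For the second, take the strictly scattered set $X\subset\mathbb R^K$ of Theorem 6. Let $\iota_k(t)\in(\mathbb R^2)^K$ have $k$-th block $(1,t)$ and all other blocks zero. For $z\in\mathbb R^K$, let $I_{z,k}$ be the interval spanned on axis $k$ by the part that uses that axis, or the empty set if there is no such part. The family consists of the finitely many sets
$$C_z=\operatorname{conv}\bigcup_k\iota_k(I_{z,k})$$
and the $K$ segments $\iota_k(J)$, where $J$ is an interval containing all coordinates of all points of $X$.

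For $x\in X$, the points $\iota_k(x_k)$ pierce the segments and every $C_z$ whose splitting keeps $x$. So any $|X|-1$ members can be pierced by $K$ points.

Suppose that $K$ points pierce all the expansions. The lines $\iota_k(\mathbb R)$ are disjoint, so the points are $\iota_k(z_k)$ for some $z\in\mathbb R^K$. One of them lies in $C_z^\varepsilon$, and its nonzero block gives
$$(1,z_k)=(1+\varepsilon)\lambda(1,u)-\varepsilon\mu(1,v),\qquad u,v\in I_{z,k},\quad\lambda,\mu\in[0,1].$$
Thus $z_k=(1+\varepsilon\mu)u-\varepsilon\mu v\in I_{z,k}^\varepsilon$, which contradicts separation. □

### C Clustering

*Proof of Theorem 4:* The set $\{c:g_i(c)\le r\}$ is a $K$-union. By the triangle inequality, its expansion lies in $\{c:g_i(c)\le(1+2\varepsilon)r\}$.

A. Among subsets of at most $h(K,D,\varepsilon)$ data points, let $\mathcal S$ have the largest optimum. For each $r$ above that optimum, apply the definition of $h$ to the sets $\{g_i\le r\}$.

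B. Apply Theorem 5 to $c_1,\dots,c_N$, with $\lceil K/\varepsilon\rceil$ in place of $K$. This gives a point $z$ and weights $\nu_t\le\varepsilon/(2K)$. Fix a data point $i$, in block $t(i)$, and let $0\le r<g_i(z)/(1+2\varepsilon)$. The expansion of each piece of $\{g_i\le r\}$ misses $z$, so each piece has weight at most $\varepsilon/(2K)$. The indices $t\ne t(i)$ with $g_i(c_t)>r$ therefore have total weight at least $1-\varepsilon$. Letting $r$ increase,
$$(1-\varepsilon)\Big(\frac{g_i(z)}{1+2\varepsilon}\Big)^p\le\sum_{t\ne t(i)}\nu_t\,g_i(c_t)^p .$$
This is also true when $g_i(z)=0$. Summed over $i$, the right side is at most $B$. □

## IV Merging a List of Points

In this section and Section VI we fix $0<\varepsilon\le1/4$ and put
$$b=4K(D+1),\qquad N_0=\lceil b/\varepsilon\rceil,\qquad \Gamma=9(D+1),\qquad M=b^{(D+1)(D+3)}.$$
We say that $R$ *merges* if it satisfies the conclusion of Theorem 5 with $C^{2\varepsilon}$ in place of $C^\varepsilon$. If a subset of $R$ merges, so does $R$.

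### A Attracting Flats

A flat $F$ *attracts* $R$ if $F$ meets $S^\varepsilon$ for every $(D+2)$-point subset $S$ of $R$. This property passes to subsets, and $\mathbb R^D$ attracts every set.

For example, when $\Lambda$ is large the origin attracts the points $(\Lambda^t,\Lambda^{-t})$, although it lies outside their convex hull. Sequences whose coordinates grow at such different rates are the subject of the universality theorems of [8, 19]. Those theorems suggested looking for the merged point as a limit of this kind, but we do not use them.

Given $F$, an affine function $y$ on $F$, and a finite set $S$, define
$$\|y\|_S=\min\Big\{\max_{p\in S}|f(p)|\ :\ f\text{ affine on }\mathbb R^D,\ f|_F=y\Big\}.$$
This is a seminorm in $y$, and it increases with $S$. By (F1),
$$|y(z)|\le(1+2\varepsilon)\|y\|_S\qquad\text{for }z\in F\cap S^\varepsilon.\tag{1}$$

The next lemma is proved in Section VI. Either the dimension of the attracting flat can be lowered by *two* (or to zero), or a few points control given functions on a large subset. The step of two is the source of the exponent $\lceil D/2\rceil$.

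**Lemma 1** *There is an integer $A\le(2D\log K)^{O(1)}$ with the following property. Let $n\ge N_0$ be an integer, and let a flat $F$ of dimension $r\ge1$ attract a set $R$ with $|R|\ge n^{A^2}$. Suppose that no flat of dimension $\max(r-2,0)$ attracts an $n$-point subset of $R$. Then for every set $Y$ of at most $M$ affine functions on $F$, there are $P,R'\subseteq R$ with $|P|=b$ and $|R'|\ge|R|/n^{(D+2)A^2}$ such that*
$$\|y\|_{R'}\le\Gamma\,\|y\|_S\qquad\text{for all }y\in Y\text{ and all }(D+2)\text{-point sets }S\subseteq P.$$

The *oscillation* of a function on a set is its maximum minus its minimum there.

**Lemma 2** *For $0<\theta<1$, every finite set $R'$ has a subset $R''$, of size at least $(\theta/5D)^D|R'|$, on which every affine $f$ has oscillation at most $\theta\max_{R'}|f|$.*

*Proof:* In the coordinates given by (F3), $f=f(v_0)+\sum_{i\ge1}\lambda_i(f(v_i)-f(v_0))$. Divide the range $[-1,1]$ of each $\lambda_i$, $i\ge1$, into at most $5D/\theta$ intervals of length at most $\theta/(2D)$. Take the cell containing the most points. □

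### B The Construction

Let $F$, $r$, $R$ and $n$ satisfy the hypotheses of Lemma 1, and suppose that $|R|\ge n^{E}$, where
$$E=b\big((D+2)A^2+D(D+3)\big).$$
Put $\theta=\varepsilon/(1+\Gamma)^{D+1}$. We maintain a set $R_j$ and a collection $\mathcal U_j$ of linear spaces of affine functions on $F$. Each nonzero space $U$ is given a fixed nonzero element $y_U$. Initially $R_1=R$, and $\mathcal U_1$ contains only the space of all affine functions on $F$, which has dimension $r+1$.

For $j=1,\dots,b$:

1. Apply Lemma 1 to $R_j$ and the functions $y_U$, $U\in\mathcal U_j$. Call the resulting sets $P_j$ and $R_j'$.

2. Apply Lemma 2 to $R_j'$, and call the resulting set $R_{j+1}$.

3. For each nonzero $U\in\mathcal U_j$ and each $(D+2)$-point set $S\subseteq P_j$, choose a complement $U[S]$ of $\mathbb Ry_U$ in $U$ such that
$$\|ay_U\|_S\le\|ay_U+u'\|_S\qquad\text{for all }a\in\mathbb R,\ u'\in U[S].\tag2$$
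Add these spaces to $\mathcal U_j$ to form $\mathcal U_{j+1}$.

Finally, let $z$ be any point of $F\cap P_b^\varepsilon$, and give each $p\in R$ the weight $|\{j:p\in P_j\}|/b^2$.

**Lemma 3** *The construction can be carried out, and it shows that $R$ merges.*

*Proof:* If $\|y_U\|_S=0$, any complement satisfies (2). Otherwise the Hahn–Banach theorem gives a linear functional on $U$ that is bounded by $\|\cdot\|_S$ and equals $\|y_U\|_S$ at $y_U$. Take its kernel.

Each space is described by a list of at most $D+1$ pairs $(j,S)$, and there are fewer than $b^{D+3}$ such pairs. So $|\mathcal U_j|\le M$. Since $5D$, $1+\Gamma$ and $1/\varepsilon$ are all at most $n$, Step 2 divides the size by at most $n^{D(D+3)}$. A whole round divides it by at most $n^{E/b}$. Hence $|R_j|\ge n^{A^2}$ for $j\le b$, and Lemma 1 applies in every round.

The weights sum to 1, and each is at most $1/b\le1/(2K)$. Let $C$ be convex with weight greater than $1/(2K)$. We may assume that $C$ is the convex hull of the points of $R$ it contains. Call round $j$ a *hit* if $C$ contains $D+2$ points of $P_j$. With at most $D+1$ hits, the weight of $C$ would be at most $2(D+1)/b=1/(2K)$. So there are hits $j_1<\dots<j_{r+2}$.

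Let $f$ be affine with $|f|\le1$ on $C$, and put $\ell=f|_F$. By (F1) it suffices to prove $|f(z)|\le1+4\varepsilon$.

Put $j_0=0$ and $R_0'=R$. We claim that for $0\le i\le r+1$ there are a space $U\in\mathcal U_{j_i+1}$ of dimension $r+1-i$ and an element $u\in U$ with
$$\|\ell-u\|_{R'_{j_i}}\le(1+\Gamma)^i-1.\tag3$$
For $i=0$ take $u=\ell$. Suppose that (3) holds for some $i\le r$. Let $j=j_{i+1}$, and let $S$ consist of $D+2$ points of $P_j\cap C$. Then $S\subseteq R'_{j_i}$ and $\|\ell\|_S\le1$, so $\|u\|_S\le(1+\Gamma)^i$. Write $u=ay_U+u'$ with $u'\in U[S]$. By Step 1 and (2),
$$\|ay_U\|_{R_j'}\le\Gamma\|ay_U\|_S\le\Gamma(1+\Gamma)^i.$$
Since $R_j'\subseteq R'_{j_i}$, adding this to (3) gives $\|\ell-u'\|_{R'_j}\le(1+\Gamma)^{i+1}-1$. This proves the claim.

Take $i=r+1$ and $j=j_{r+1}$. Then $u=0$, so $\ell$ has an affine extension $g$ with $|g|\le(1+\Gamma)^{D+1}$ on $R_j'$. By Step 2, $g$ has oscillation at most $\varepsilon$ on $R_{j+1}$, and hence at most $2\varepsilon$ on $R_{j+1}^\varepsilon$.

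The last hit supplies a $(D+2)$-point set $S\subseteq R_{j+1}\cap C$. Choose $z'\in F\cap S^\varepsilon$, so that $|f(z')|\le1+2\varepsilon$. Both $z$ and $z'$ lie in $F\cap R_{j+1}^\varepsilon$, and $f=g$ on $F$. Therefore
$$|f(z)|\le|f(z')|+|g(z)-g(z')|\le1+4\varepsilon.\qquad\square$$

*Proof of Theorem 5:* For $r\ge1$ put $N_r=(N_{\max(r-2,0)})^{E}$. We show by induction on $r$ that a set $R$ of at least $N_r$ points merges if some $r$-dimensional flat attracts it.

If $r=0$, let $z$ be the attracting point and give equal weights to $b$ points of $R$. A convex set of weight greater than $1/(2K)$ contains at least $D+2$ of them, so its expansion contains $z$.

If $r\ge1$, put $n=N_{\max(r-2,0)}$. If a flat of dimension $\max(r-2,0)$ attracts an $n$-point subset of $R$, that subset merges by induction. Otherwise Lemma 3 applies.

Thus every set of at least $N_D=N_0^{E^{\lceil D/2\rceil}}$ points merges. Here $E\le K(2D\log K)^{O(1)}$ and $N_0\le(1/\varepsilon)^{O(D\log K)}$. Replacing $\varepsilon$ by $\varepsilon/2$ and taking $c_0$ large enough gives the theorem. □

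## V Scattered Sets

Scattering survives small perturbations. Let $X$ be scattered. For each $z$ and each splitting, take the smallest gap between $z$ and an expanded part along that part's axis, capped at 1. The maximum of this quantity over the finitely many admissible splittings is positive and continuous in $z$. It therefore has a positive lower bound on a box containing $X^\varepsilon$. The same bound holds outside the box, since clamping the coordinates of $z$ to the box cannot increase a gap.

Consequently, if each point of $X$ is replaced by a sufficiently small cluster, then every $z$ has a splitting of $X$ whose corresponding unions of clusters are still separated from $z$, along the same axes.

**Lemma 4** *If $X\subset\mathbb R^D$ and $Y\subset\mathbb R^{D+2}$ are $k$-scattered, then $\mathbb R^{D+2}$ contains a $(k+2)$-scattered set of $|X||Y|$ points. If $X$ is strictly scattered, then $\mathbb R^{D+2}$ contains a strictly scattered set of $|X|^2$ points.*

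*Proof:* Write $X=\{x_1,\dots,x_N\}$. Put $\Lambda=2+\varepsilon$, $a_t=(\Lambda^t,\Lambda^{-t})$ and $\gamma=\Lambda^{-N-1}/2$. For small $\delta>0$, take the union of the clusters
$$Z_t=(x_t,a_t)+\delta Y.$$
Let $z=(z',a)$ with $a\in\mathbb R^2$.

**Case 1.** $\|a-a_t\|_\infty\le\gamma$ for some $t$. Along axis $D+1$, the expansion of $\bigcup_{t'<t}Z_{t'}$ reaches at most $(1+\varepsilon)\Lambda^{t-1}+O(\delta)<\Lambda^t-\gamma$. Along axis $D+2$, the expansion of $\bigcup_{t'>t}Z_{t'}$ reaches at most $(1+\varepsilon)\Lambda^{-t-1}+O(\delta)<\Lambda^{-t}-\gamma$. These two parts are therefore separated from $z$. The cluster $Z_t$ is a homothetic copy of $Y$, so it needs at most $k$ further parts and one discarded point.

**Case 2.** There is no such $t$. Split $X$ for $z'$ and take the corresponding unions of clusters. The cluster of the discarded point, if any, forms one more part. It is separated from $z$ along axis $D+1$ or $D+2$.

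For the second claim take $Y=X\times\{(0,0)\}$, and use only the first $D$ axes inside $Z_t$. In both cases no axis is used twice. □

*Proof of Theorem 6:* For real $z$, let $i$ be the element of $\{1,\dots,L\}$ nearest to $z$. Since $\varepsilon(L-2)<1/2$, the expansion of $\{1,\dots,i-1\}$ lies below $z$ and that of $\{i+1,\dots,L\}$ lies above $z$, with gaps bounded away from zero. Hence, if $Y\subset\mathbb R$ is $k$-scattered, then $\{1,\dots,L\}+\delta Y$ is $(k+2)$-scattered for small $\delta$.

A single point is $0$-scattered. This settles the cases $j=0$ and $q=1$. The others follow from Lemma 4 and $\binom jq=\binom{j-1}{q-1}+\binom{j-1}q$.

The set $\{(i,i):1\le i\le L\}$ is strictly scattered in $\mathbb R^2$. Indeed, if $z_1\ge z_2$, discard the point whose coordinate is nearest to $z_1$. Separate the lower points along axis 1 and the higher points along axis 2. If $z_1<z_2$, exchange the axes. Now apply the second claim of Lemma 4 a total of $K/2-1$ times. □

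## VI Proofs

This section proves Lemma 1. The parameters are those of Section IV, and $n\ge N_0$ is an integer.

### A Avoiding Hyperplanes

**Lemma 5** *Let $|R|\ge n$, and let $H$ be a flat that attracts no $n$-point subset of $R$. Then some $Q\subseteq R$ with $|Q|\ge|R|/n^{7D}$ has $Q^{3D+1}\cap H=\emptyset$.*

*Proof:* Call a $(D+2)$-point set $S\subseteq R$ *free* if $S^\varepsilon$ misses $H$. Every $n$-point subset contains a free set. By double counting, the number of free sets is at least
$$\binom{|R|}{D+2}\Big/\binom n{D+2}\ \ge\ (|R|/n)^{D+2}.$$

Put $\kappa=\varepsilon/(1+\varepsilon)$. A *window* is a set $\{p\in R:\kappa\le w(p)\le1\}$, where $w$ is affine and vanishes on $H$. Let $W$ be the largest size of a window.

If $S$ is free, (F4) gives such a $w$ that is positive on $S^\varepsilon$. Scale it so that $\max_Sw=1$. Then $\min_S w>\kappa$ by (F1). So the functions whose window contains $S$ form a nonempty polyhedron in a vector space of dimension at most $D$. A minimal face of this polyhedron is the full solution set of at most $D$ equations, each of the form $w(p)=\kappa$ or $w(p)=1$ with $p\in S$.

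Fix in advance one solution of every consistent system of this form. A free set can then be listed as follows: $D$ points, each labelled "$\kappa$", "$1$" or "unused"; one further point; and a last point in the window of the solution fixed for these labels. So there are at most $3^D|R|^{D+1}W$ free sets, and
$$W\ge|R|/(3^Dn^{D+2}).$$

Take a largest window, with function $w$. Divide $[\kappa,1]$ into at most $3(3D+1)/\varepsilon$ intervals of length at most $\kappa/(6D+2)$. Let $Q$ consist of the points whose values fall in the most popular interval. By (F1), $w\ge\kappa/2$ on $Q^{3D+1}$, so this set misses $H$. Since $3$, $3D+1$ and $1/\varepsilon$ are at most $n$, we have $|Q|\ge|R|/n^{2D+5}\ge|R|/n^{7D}$. □

Applying Lemma 5 once for each of $M$ hyperplanes would cost too much. The standard net argument for arrangements [16] reduces the number of applications to a multiple of $\log M$.

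**Lemma 6** *There is an integer $A=O(D^3\log(2D)\log M)$ with the following property. Let $\mathcal H$ be a set of at most $M$ hyperplanes of a flat $F$, none of which attracts an $n$-point subset of $R$. If $|R|\ge n^A$, then some $P\subseteq R$ with $|P|=b$ has $P^1$ disjoint from every member of $\mathcal H$.*

*Proof:* Start with $Q=R$, and let $\mathcal H'$ be the set of members that meet $Q^1$. We show how to halve $\mathcal H'$.

The ranges "hyperplanes meeting a given segment of $F$" have VC-dimension $O(D)$. Take a $1/(2D)$-net $\mathcal N\subseteq\mathcal H'$ of size $O(D^2\log(2D))$. A hyperplane that meets a simplex meets one of the at most $D$ edges at a fixed vertex. (A single point counts as a segment.) So a simplex in $F$ that misses all of $\mathcal N$ meets at most half of $\mathcal H'$.

Apply Lemma 5 for each member of $\mathcal N$ in turn, and let $Q$ now denote the resulting set. Then $Q^{3D+1}$ misses all of $\mathcal N$. Let $G=F\cap Q^1$. If $G$ is empty, we are done. Otherwise take barycentric coordinates $\lambda_0,\dots,\lambda_m$ for $G$ from (F3). The inequalities $\lambda_i\le1$ define a simplex containing $G$. Its vertices $\sum_{j\ne i}v_j-(m-1)v_i$ lie in $G^D$, and $G^D\subseteq Q^{3D+1}$ by (F2). So this simplex misses $\mathcal N$, and $Q^1$ meets at most half of $\mathcal H'$.

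After $1+\lfloor\log M\rfloor$ halvings, no member meets $Q^1$. Each use of Lemma 5 divides the size by at most $n^{7D}$. With $A$ as stated, at least $n\ge b$ points remain throughout. Let $P$ be any $b$ of the final points. □

Since $\log M=O(D^3\log K)$, this $A$ is at most $(2D\log K)^{O(1)}$.

### B Proof of Lemma 1

**Choosing a sample.** For a $(D+1)$-point set $T\subseteq R$, let
$$\operatorname{box}(T)=\Big\{\sum_{p\in T}\lambda_pp\ :\ \sum_p\lambda_p=1,\ |\lambda_p|\le1\Big\}.$$
Put $m=n^{A^2}$ and $\tau=m^{-(D+2)}$. Call $T$ *light* if $\operatorname{box}(T)$ contains fewer than $\tau|R|$ points of $R$.

Draw $m$ points of $R$ at random without replacement. Given that $D+1$ specified draws form a light set, another specified draw falls in its box with probability less than $\tau$. By the union bound, there is an $m$-point set $Q\subseteq R$ in which no light subset has a further point of $Q$ in its box.

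Among any $D+2$ points, one lies in the box of the others: solve an affine dependence for the point whose coefficient is largest in absolute value. So every $(D+2)$-point set $S_0\subseteq Q$ contains a set $T$ that is not light. With $R'=R\cap\operatorname{box}(T)$ we get
$$|R'|\ge\tau|R|,\qquad\|y\|_{R'}\le(D+1)\|y\|_{S_0}\quad\text{for all affine }y\text{ on }F.\tag4$$
It remains to find $P$ and $S_0$ in $Q$ such that $\|y\|_{S_0}\le9\|y\|_S$ for all $y\in Y$ and all $(D+2)$-point sets $S\subseteq P$.

**Choosing $P$.** We choose a flat $F'\subseteq F$ and apply Lemma 6 to the hyperplanes $F'\cap\{y=0\}$, for those $y\in Y$ that are not constant on $F'$.

*Case 1. Some hyperplane $F'$ of $F$ attracts an $n^A$-point subset $Q'$ of $Q$.* The hypothesis of Lemma 1 then forces $r\ge2$. It also shows that no hyperplane of $F'$ attracts an $n$-point subset of $Q'$. Apply Lemma 6 to $Q'$.

*Case 2. There is no such hyperplane.* Put $F'=F$, and apply Lemma 6 to $Q$ with $n^A$ in place of $n$.

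In both cases we obtain a $b$-point set $P\subseteq Q$, attracted by $F'$, such that $P^1$ misses all the listed hyperplanes. Let $y_0$ be an affine function on $F$ whose zero set is $F'$; in Case 2, $y_0=0$. Let $S_0$ be a $(D+2)$-point subset of $P$ that minimizes $\|y_0\|_{S_0}$.

**Comparing seminorms.** Fix $y\in Y$. We claim that there are an affine function $u$ on $\mathbb R^D$ and a number $\gamma\ge0$ such that $u=y$ on $F'$, and either $u$ or $-u$ maps $P$ into $[\gamma,2\gamma]$.

If $y$ is constant on $F'$, take $u$ constant. Otherwise (F4) gives an affine function that vanishes on $F'\cap\{y=0\}$ and is positive on $P^1$. Since $P^1$ meets $F'$, its restriction to $F'$ is a nonzero multiple of $y$. By (F1), positivity on $P^1$ means that its maximum on $P$ is less than twice its minimum. Rescaling gives $u$.

The function $y-u|_F$ vanishes on $F'$, so $y=u|_F+ay_0$ for some real $a$. Also, $u|_F$ has seminorm at most $2\gamma$ on every subset of $P$.

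Let $S\subseteq P$ have $D+2$ points, and choose $z\in F'\cap S^\varepsilon$. Then $|y(z)|=|u(z)|\ge(1-\varepsilon)\gamma$ by (F1). Since $\varepsilon\le1/4$, (1) gives $\gamma\le2\|y\|_S$. By the choice of $S_0$,
$$\|y\|_{S_0}\le2\gamma+\|ay_0\|_{S_0}\le2\gamma+\|ay_0\|_S\le4\gamma+\|y\|_S\le9\|y\|_S.$$
Together with (4), this proves Lemma 1. □

## VII Discussion

### A Covering by Flats

For a finite set $\mathcal T\subset\mathbb R^d$ and $0\le j<d$, let $\operatorname{rad}(\mathcal T)$ be the infimum of the $r$ such that some $K$ flats of dimension $j$ come within distance $r$ of every point. For $j=d-1$ this is the slab-covering problem, which has no bounded coresets in general [15]. Its optimal value nevertheless has a bounded witness.

**Corollary 1** *For $0<\varepsilon\le1/2$, every finite $\mathcal T\subset\mathbb R^d$ has a subset $\mathcal S$ of size $(1/\varepsilon)^{O_{K,d}(1)}$ with $\operatorname{rad}(\mathcal T)\le(1+\varepsilon)\operatorname{rad}(\mathcal S)$.*

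*Proof:* Take a net of $(1/\varepsilon)^{O_d(1)}$ linear subspaces $V$ of dimension $j$, such that every $j$-flat is, for some $V$, the graph of an affine map $V\to V^\perp$ whose linear part has norm at most $\varepsilon$. The distance from a point to a graph, measured along $V^\perp$, is the norm of an affine function of the coefficients of the map. It is always at least the true distance. For maps as above, it is at most $1+\varepsilon$ times the true distance.

For each $K$-tuple of subspaces in the net, apply Theorem 4A to these distances. Let $\mathcal S$ be the union of the resulting subsets. A cover of $\mathcal S$ of radius $r$ has distortion at most $(1+\varepsilon)r$ for a suitable tuple. Hence $\operatorname{rad}(\mathcal T)\le(1+2\varepsilon)(1+\varepsilon)r$. Now rescale $\varepsilon$. □

### B Remaining Gaps

For fixed $D$, the exponents in Theorems 1 and 2 differ by a power of $\log K$, and we do not know whether it can be removed.

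The gap for piercing is wider. Theorem 3 shows that a doubly exponential dependence on $K$ is necessary when $d=2K$. Our upper bound is doubly exponential even for fixed $d$, where the true dependence may be much smaller.
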